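# Policy Gradient Methods in Linear Quadratic Deep Structured Teams: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Fathi, Arabneydi and Aghdam that policy gradient descent and natural policy gradient descent converge globally in risk-sensitive linear quadratic deep structured teams. One Lyapunov function handles both algorithms: the cost plus a small multiple of $\log(1+\psi)$, where $\psi$ is the rate at which the algorithm lowers the cost. This function decreases along the iterates and confines them to a compact set. The argument does not perturb from the risk-neutral case, so it needs neither a small risk factor nor a large population, and it gives a linear rate. The model-free risk-neutral result is also recovered.

## I. Introduction

Large networked systems are hard to control because the number of policy parameters usually grows with the number of agents. Deep structured teams [2] avoid this growth. Their agents interact through a few weighted averages, and in the linear quadratic case a fixed number of feedback gains describes the optimal strategy. It is natural to search for these gains by gradient descent, although the cost is not convex in them.

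Fathi, Arabneydi and Aghdam [1, Theorem 2] state that plain and natural policy gradient descent find the optimum of the risk-sensitive problem if the risk factor is small or all sub-populations are large. Their proof builds on the gradient domination inequality of [3] and the Lipschitz estimates of [4]. These are risk-neutral results, carried over through the convergence of the risk-sensitive Riccati equation to the risk-neutral one.

For the risk-neutral cost, the shortest argument we know combines compact sublevel sets with gradient domination [5], [6, Section 3]. The risk-sensitive cost, however, can stay bounded at the boundary of its domain [7], and large populations do not restore compactness (Section V). Zhang, Hu and Başar [7] treat the natural gradient and Gauss–Newton methods by proving separately that these updates preserve an $\mathcal H_\infty$ constraint. Their convergence theorem does not cover the plain gradient. A global linear rate for policy iteration is obtained in [8], and the continuous-time landscape is studied in [9].

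In this paper, we use two observations. First, when the cost stays bounded at the boundary, its gradient blows up. Second, the gradient cannot grow much along the descent unless the cost falls. Together they give a Lyapunov function to which the textbook descent argument applies. The convergence proof needs no gradient domination lemma, explicit Lipschitz estimate, $\mathcal H_\infty$ theory or perturbation in the risk factor. As in [1], the constants are not explicit.

Several ingredients are borrowed. The decomposition of the team is the gauge transformation of [2], written in an orthonormal basis. The cost and gradient formulas are those of [7], and are rederived below. Subtracting two Riccati equations is a classical device [10], as is controlling the gradient along a gradient flow by a lower bound on the Hessian [11]. We are not aware of an earlier use of the Lyapunov function (11).

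Section II describes the model. Sections III and IV treat the model-based and model-free algorithms. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

Throughout, $\rho(\cdot)$ is the spectral radius and $\preceq$ is the semidefinite order. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $\Sigma\succ0$, let $\langle X,Y\rangle_\Sigma=\operatorname{tr}(X\Sigma Y^\top)$, with norm $\|\cdot\|_\Sigma$. The operator $\operatorname{row}(\cdot)$ stacks matrices vertically. Positive constants $c,C$ may change from line to line.

### A. Model

We use the model of [1]. Sub-population $s\in\{1,\dots,S\}$ has $n(s)$ agents and $f(s)$ features. Its influence factors satisfy

$$\frac1{n(s)}\sum_{i=1}^{n(s)}\alpha^{i,j}(s)\alpha^{i,j'}(s)=\mathbb 1(j=j').\tag{1}$$

Agent $i$ has state $x^i_t$ and action $u^i_t$. The deep states $\bar x^j_t(s)=\frac1{n(s)}\sum_i\alpha^{i,j}(s)x^i_t$, $j\le f(s)$, are collected in $\bar{\mathbf x}_t$. The deep actions $\bar u^j_t(s)$ and $\bar{\mathbf u}_t$ are defined likewise. The dynamics and the team cost are

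$$x^i_{t+1}=A(s)x^i_t+B(s)u^i_t+\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\big(\bar A^j(s)\bar{\mathbf x}_t+\bar B^j(s)\bar{\mathbf u}_t\big)+w^i_t,$$

$$\bar c_t=\sum_{s=1}^S\mu(s)\Big[\bar{\mathbf x}_t^\top\bar Q(s)\bar{\mathbf x}_t+\bar{\mathbf u}_t^\top\bar R(s)\bar{\mathbf u}_t+\frac1{n(s)}\sum_{i=1}^{n(s)}\big((x^i_t)^\top Q(s)x^i_t+(u^i_t)^\top R(s)u^i_t\big)\Big],$$

where $\mu(s)>0$ and $w^i_t\sim\mathcal N(0,\Sigma_w(s))$ with $\Sigma_w(s)\succ0$. The initial states are Gaussian and identically distributed within each sub-population. All initial states and noises are independent.

Each agent observes its own state and $\bar{\mathbf x}_t$. A policy $\boldsymbol\theta=(\bar{\boldsymbol\theta},\theta(1),\dots,\theta(S))$ prescribes

$$u^i_t=-\theta(s)\Big(x^i_t-\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\bar x^j_t(s)\Big)-\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\bar\theta^j(s)\bar{\mathbf x}_t,$$

where the $\bar\theta^j(s)$ are the block rows of $\bar{\boldsymbol\theta}$.

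### B. Problem statement

For a risk factor $\lambda>0$, the objective is

$$\limsup_{T\to\infty}\frac1{\lambda T}\log\mathbb E\,e^{\lambda\sum_{t=1}^T\bar c_t}.$$

For $\lambda=0$, it is the expected long-run average of $\bar c_t$.

**Problem 1.** For $\lambda>0$, show that model-based policy gradient descent and natural policy gradient descent converge to the optimal policy.

**Problem 2.** For $\lambda=0$, show the same when the gradients are estimated from trajectories.

## III. Main Results for Problem 1

We first split the team into independent blocks. Extend the influence factors to all $j\le n(s)$ so that (1) still holds, and define $\bar x^j_t(s)$, $\bar u^j_t(s)$ and $\bar w^j_t(s)$ for these $j$ by the same averages. Up to a scalar, this is an orthogonal change of variables. Hence the $\bar w^j_t(s)$ are independent with covariance $\Sigma_w(s)/n(s)$, and

$$\frac1{n(s)}\sum_i(x^i_t)^\top Q(s)x^i_t=\sum_{j=1}^{n(s)}\bar x^j_t(s)^\top Q(s)\bar x^j_t(s),$$

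and similarly for the actions. The team therefore consists of independent *blocks*

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,W),\qquad u_t=-Kx_t,$$

whose costs $c_t=x_t^\top Qx_t+u_t^\top Ru_t$ add up to $\bar c_t$. The blocks are of two kinds.

- **The deep block** has state $\bar{\mathbf x}_t$ and gain $\bar{\boldsymbol\theta}$. With indices running over $s\le S$ and $j\le f(s)$, its data are $A=\operatorname{diag}(A(s))+\operatorname{row}(\bar A^j(s))$, $Q=\operatorname{diag}(\mu(s)Q(s))+\sum_s\mu(s)\bar Q(s)$, the analogous $B$ and $R$, and $W=\operatorname{diag}(\Sigma_w(s)/n(s))$.
- **The local blocks** have states $\sqrt{\mu(s)}\,\bar x^j_t(s)$, $j>f(s)$, and gain $\theta(s)$. Their data are $A(s),B(s),Q(s),R(s)$ and $W=\mu(s)\Sigma_w(s)/n(s)$.

The gradient algorithms act on each gain separately. The number $n(s)-f(s)$ of identical local blocks at most rescales the step size. If this number is zero, $\theta(s)$ has no effect and is dropped. Thus it suffices to study one block.

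Put $N=2\lambda W$. For symmetric $P$ with $2\lambda P\prec W^{-1}$, define

$$V=(W^{-1}-2\lambda P)^{-1},\qquad \tilde P=P(I-NP)^{-1}=P+2\lambda PVP,$$

and $\varphi(P)=-\frac1{2\lambda}\log\det(I-NP)$, which is read as $\operatorname{tr}(WP)$ when $\lambda=0$. Given also a gain $K$, define

$$F=(I-NP)^{-1}(A-BK),\qquad E=RK-B^\top PF.\tag{2}$$

Note that $PF=\tilde P(A-BK)$. The policy evaluation equation is

$$P=Q+K^\top RK+(A-BK)^\top PF.\tag{3}$$

**Definition 1.** A pair $(K,P)$ is a *solution* if $P\succeq0$, $2\lambda P\prec W^{-1}$ and (3) holds. A gain $K$ is *admissible* if it belongs to a solution with $\rho(F)<1$. The set of admissible gains is $\mathcal K$.

For $K\in\mathcal K$, the matrix $P$ is unique (Lemma 2), and we set

$$J(K)=\varphi(P)\ge0,\qquad \Sigma=\sum_{t\ge0}F^tV(F^\top)^t\succeq W.$$

This $J$ is the cost of the block. Indeed, completing the square in the Gaussian density at each step and using (3) gives

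$$\mathbb E\big[e^{\lambda\sum_{t=1}^Tc_t}\mid x_1\big]=e^{\lambda T\varphi(P)+\lambda x_1^\top Px_1}\,\mathbb E\big[e^{-\lambda y_{T+1}^\top Py_{T+1}}\mid x_1\big],$$

where $y_1=x_1$, $y_{t+1}=Fy_t+\xi_t$, and the $\xi_t\sim\mathcal N(0,V)$ are independent. The last factor is at most one and has a positive limit. So the cost equals $J(K)$ conditionally on $x_1$, and also unconditionally when $\mathbb Ee^{\lambda x_1^\top Px_1}<\infty$.

The equation $E=0$ says that $K=(R+B^\top\tilde PB)^{-1}B^\top\tilde PA$. It turns (3) into the Riccati equation

$$P=\mathcal R_N(P):=Q+A^\top\tilde PA-A^\top\tilde PB(R+B^\top\tilde PB)^{-1}B^\top\tilde PA.\tag{4}$$

Taken over the blocks, these equations form the deep Riccati equation of [1].

**Assumption 1.** In every block, $Q\succeq0$, $R\succ0$, and (4) has a stabilizing solution $P_*$, meaning that some $K_*\in\mathcal K$ has $E=0$.

The gains $K_*$ form the policy $\boldsymbol\theta^*$. We write $F_*$ for the corresponding matrix $F$.

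**Lemma 1.** Any two solutions $(K,P)$ and $(\hat K,\hat P)$ satisfy

$$P-\hat P=\hat F^\top(P-\hat P)F+(K-\hat K)^\top E+\hat E^\top(K-\hat K).\tag{5}$$

Under Assumption 1, if $\rho(F)\le1$ and $E$ vanishes on an $F$-invariant subspace $\mathcal U$, then $K=K_*$ and $F=F_*$ on $\mathcal U$. In particular, $K_*$ is the only zero of $E$ in $\mathcal K$.

*Proof.* By the definitions of $E$ and $\hat E$, equation (3) and its transposed counterpart for $\hat P$ read

$$P=Q+\hat K^\top RK+(A-B\hat K)^\top PF+(K-\hat K)^\top E,$$

$$\hat P=Q+\hat K^\top RK+\hat F^\top\hat P(A-BK)-\hat E^\top(K-\hat K).$$

Substitute $A-B\hat K=(I-N\hat P)\hat F$ and $A-BK=(I-NP)F$, and subtract. This gives (5).

For $v\in\mathcal U$, iterating (5) yields $(P-P_*)v=(F_*^\top)^t(P-P_*)F^tv$, which tends to zero because $\rho(F_*)\rho(F)<1$. So $P=P_*$ on $\mathcal U$, and (2) gives $(I-NP_*)Fv=(A-BK)v$. Consequently,

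$$0=Ev=RKv-B^\top\tilde P_*(A-BK)v=(R+B^\top\tilde P_*B)(K-K_*)v.$$

Hence $Kv=K_*v$, and then $Fv=F_*v$. ∎

### A. Model-based approach

Assumption 1 is in force in the next two lemmas. Dots denote derivatives along a line $K+\tau D$. For $\lambda>0$, put $\Gamma=N^{-1}$ and $R_0=R-B^\top\Gamma B$.

**Lemma 2.** The set $\mathcal K$ is open, $P$ is a smooth function of $K\in\mathcal K$, and $\nabla J=2E\Sigma$. For $\lambda>0$,

$$\dot E=R_0D-B^\top\Gamma\dot F,\qquad \ddot J\ge2\langle D,R_0D\rangle_\Sigma+2\langle\dot F,(\Gamma-P)\dot F\rangle_\Sigma.\tag{6}$$

*Proof.* Uniqueness of $P$ follows from (5) with $\hat K=K$. The linearization of (3) in $P$ is the invertible map $X\mapsto X-F^\top XF$. The implicit function theorem therefore gives a smooth local branch with $2\lambda P\prec W^{-1}$ and $\rho(F)<1$.

To see that $P\succeq0$ on this branch, note that (3) implies

$$P\succeq(A-BK)^\top(P+2\lambda PVP)(A-BK).\tag{7}$$

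At an admissible gain, an eigenvector $(A-BK)v=zv$ with $|z|\ge1$ would satisfy $\lambda Pv=0$ by (7), and so $Fv=zv$, which is impossible. Thus $A-BK$ is stable at and near this gain. Iterating $P\succeq(A-BK)^\top P(A-BK)$ then gives $P\succeq0$.

Taking difference quotients in (5), we obtain

$$\dot P-F^\top\dot PF=D^\top E+E^\top D.\tag{8}$$

Since $\Sigma=F\Sigma F^\top+V$, every $X$ satisfies $\operatorname{tr}(VX)=\operatorname{tr}(\Sigma(X-F^\top XF))$. Hence $\dot J=\operatorname{tr}(V\dot P)=\langle2E\Sigma,D\rangle$.

Next, (2) gives $PF=\Gamma(F-A+BK)$. Differentiating this yields the formula for $\dot E$, as well as $\dot PF=(\Gamma-P)\dot F+\Gamma BD$. Insert both in the derivative of (8). The mixed terms cancel, leaving

$$\ddot P-F^\top\ddot PF=2D^\top R_0D+2\dot F^\top(\Gamma-P)\dot F.$$

Finally, $\ddot J=\operatorname{tr}(V\ddot P)+2\lambda\operatorname{tr}(V\dot PV\dot P)\ge\operatorname{tr}(V\ddot P)$, which proves (6). ∎

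The next lemma shows that the gradient blows up when the boundary of $\mathcal K$ is approached at bounded cost.

**Lemma 3.** Let $\lambda>0$ and $\mathcal L=\{K\in\mathcal K:J(K)\le a\}$. On $\mathcal L$,

$$\Gamma-P\succeq e^{-2\lambda a}\Gamma,\qquad \operatorname{tr}\Sigma\le C\big(1+\|E\|_\Sigma^2\big).$$

Moreover, $\{K\in\mathcal L:\operatorname{tr}\Sigma\le b\}$ is compact for every $b$.

*Proof.* The eigenvalues of $I-NP$ lie in $(0,1]$ and have product at least $e^{-2\lambda a}$. This gives the first bound. Since also $K^\top RK\preceq P\preceq\Gamma$, every sequence in $\mathcal L$ has a subsequence along which $(K,P)$ tends to a solution with $\rho(F)\le1$. If $\Sigma$ stays bounded, we may pass to the limit in $\Sigma=F\Sigma F^\top+V$ as well. Then $V\succ0$ forces $\rho(F)<1$, which proves compactness.

If the second bound fails, then $(1+\|E\|_\Sigma^2)/\operatorname{tr}\Sigma\to0$ along some sequence. Pass to a subsequence as above for which $\Sigma/\operatorname{tr}\Sigma\to Z\succeq0$. In the limit,

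$$\operatorname{tr}Z=1,\qquad Z=FZF^\top,\qquad EZ=0.$$

So the range of $Z$ is $F$-invariant and $E$ vanishes on it. By Lemma 1, $Z=F_*ZF_*^\top$. Since $F_*$ is stable, $Z=0$, a contradiction. ∎

Both algorithms have the form

$$K_{k+1}=K_k-\eta\,G(K_k),\tag{9}$$

with the following directions.

- **Policy gradient descent:** $G=\nabla J=2E\Sigma$.
- **Natural policy gradient descent:** $G=\nabla J\,\Sigma^{-1}=2E$.

**Assumption 2.** In every block, the initial gain $K_1$ is admissible.

**Remark 1.** Our assumptions are contained in Assumptions 1 and 2 of [1], with the Riccati solutions there taken to be the stabilizing ones. This is the convention of [7], from which [1] takes its gradient formula, and without it the series $\Sigma$ diverges. Corollary 1 checks that such solutions exist automatically in the regime considered in [1].

**Theorem 1.** Let Assumptions 1 and 2 hold, with any $\lambda>0$ and any population sizes. There are $\eta_0,c,C>0$ such that, for $0<\eta\le\eta_0$, the iterates of either algorithm remain admissible and converge to $\boldsymbol\theta^*$. In every block, $K_*$ minimizes $J$ over $\mathcal K$ and

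$$J(K_k)-J(K_*)\le C(1-c\eta)^k.$$

*Proof.* Let $\psi=\langle\nabla J,G\rangle$, which equals $4\operatorname{tr}(E\Sigma^2E^\top)$ or $4\operatorname{tr}(E\Sigma E^\top)$. It vanishes only at $K_*$. Take $a=J(K_1)+1$ in Lemma 3. Since $\Sigma\succeq W\succ0$, we have on $\mathcal L$

$$\|G\|^2+\|E\|_\Sigma^2\le C\psi,\qquad \operatorname{tr}\Sigma\le C(1+\psi).\tag{10}$$

*Step 1: the growth of $\psi$.* Fix $K\in\mathcal L$ and differentiate in the direction $D=G(K)$. Then $\dot\psi=\ddot J+\langle\nabla J,\dot G\rangle$. The last term is $\ddot J$ for the plain gradient and $2\langle G,\dot E\rangle_\Sigma$ for the natural gradient. In both cases, (6) and the first bound of Lemma 3 give

$$\dot\psi\ge c\|\dot F\|_\Sigma^2-C\|\dot F\|_\Sigma\|G\|_\Sigma-C\|G\|_\Sigma^2\ge-C'\|G\|_\Sigma^2.$$

As $\|G\|_\Sigma^2\le\|G\|^2\operatorname{tr}\Sigma$, it follows from (10) that $\langle\nabla\psi,G\rangle\ge-C_0\psi(1+\psi)$ on $\mathcal L$, for some constant $C_0$.

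*Step 2: the Lyapunov function.* Choose $\delta>0$ with $\delta C_0\le\frac12$ and $\delta\log(1+\psi(K_1))\le1$. Define

$$\Phi=J+\delta\log(1+\psi),\qquad \Omega=\{K\in\mathcal K:\Phi(K)\le\Phi(K_1)\}.\tag{11}$$

Then $\Omega\subseteq\mathcal L$, and Step 1 gives $\langle\nabla\Phi,G\rangle\ge\psi/2$ on $\Omega$. On this set $\psi$ is bounded, and hence so is $\operatorname{tr}\Sigma$. By Lemma 3, $\Omega$ is compact.

*Step 3: descent.* The direction $G$ and the Hessian of $\Phi$ are bounded on a compact neighbourhood of $\Omega$ in $\mathcal K$. So for all small $\eta$ and all $K\in\Omega$, the segment from $K$ to $K-\eta G$ lies in that neighbourhood, and

$$\Phi(K-\eta G)\le\Phi(K)-\tfrac\eta2\psi+C\eta^2\|G\|^2\le\Phi(K)-\tfrac\eta4\psi.\tag{12}$$

Thus the iterates stay in $\Omega$ and $\sum_k\psi(K_k)<\infty$. Every limit point is a zero of $\psi$, so $K_k\to K_*$.

In addition, $J(K_*)=\Phi(K_*)\le\Phi(K_1)$. Letting $\delta\to0$ gives $J(K_*)\le J(K_1)$. As $K_1\in\mathcal K$ was arbitrary, $K_*$ is a global minimizer.

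*Step 4: the rate.* At $K_*$, equation (8) gives $\dot P=0$, so the derivative of $E$ is the invertible map $D\mapsto(R+B^\top\tilde P_*B)D$. Since $E$ has no other zero,

$$\|K-K_*\|^2\le C\psi\quad\text{on each compact subset of }\mathcal K.\tag{13}$$

Because $\nabla\Phi(K_*)=0$, this implies $\Phi-J(K_*)\le C\psi$ on $\Omega$. By (12), $\Phi(K_k)-J(K_*)$ contracts by a factor $1-c\eta$ at each step. The claim follows from $J\le\Phi$. ∎

This completes the convergence proof. It remains to check the assumptions in the regime of [1]. For completeness, we also verify there the known fact [2] that $\boldsymbol\theta^*$ is optimal among all strategies. We use two classical results.

- If $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable, then $\mathcal R_0$ has a unique positive semidefinite fixed point $P^\circ$, and it is stabilizing [10].
- Let $\Pi_0=0$ and $\Pi_{t+1}=\mathcal R_N(\Pi_t)$. If all $\Pi_t\prec\Gamma$, then the least value of $\lambda^{-1}\log\mathbb E[e^{\lambda\sum_{t=1}^Tc_t}\mid x_1]$ over all causal strategies is $x_1^\top\Pi_Tx_1+\sum_{t<T}\varphi(\Pi_t)$ [12].

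**Corollary 1** ([1, Theorem 2]). Fix the model matrices and the initial policy. Suppose that in every block $Q\succeq0$, $R\succ0$, $(A,Q^{1/2})$ is detectable and $\rho(A-BK_1)<1$. If $\lambda/\min_sn(s)$ is sufficiently small, then for all sufficiently small $\eta$ both algorithms converge to $\boldsymbol\theta^*$, which is optimal among all strategies.

*Proof.* In every block, $\|N\|\le C\lambda/\min_sn(s)$. At $N=0$, equation (3) for $K_1$ and equation (4) have solutions with stable $F=A-BK$, and each has the invertible linearization $X\mapsto X-F^\top XF$. By the implicit function theorem, these solutions persist for small $N$, are locally unique, and keep $F$ and $A-BK$ stable. They are positive semidefinite by (7). So Theorem 1 applies.

The map $\mathcal R_N$ is monotone, because it is the minimum over $K$ of the right side of (3) and $\tilde P=\Gamma(\Gamma-P)^{-1}\Gamma-\Gamma$ increases with $P$. Hence $\Pi_t$ increases to a fixed point $\Pi\preceq P_*$. As $N\to0$, $\Pi$ stays bounded and its only possible limit point is $P^\circ$. Local uniqueness gives $\Pi=P_*$ for small $N$.

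Applying the finite-horizon formula to the direct sum of the blocks, we find that every strategy costs at least the sum of the values $\varphi(P_*)$. The policy $\boldsymbol\theta^*$ attains this sum, since the initial covariances of the blocks are $O(1/\min_sn(s))$ and so $\mathbb Ee^{\lambda x_1^\top P_*x_1}<\infty$. ∎

## IV. Main Results for Problem 2

In this section $\lambda=0$ and $J$ is the cost of the whole team. Write $\theta^0=\bar{\boldsymbol\theta}$ and $\theta^s=\theta(s)$. Let $d_b$ be the number of entries of $\theta^b$, and let $\Sigma^b$ be the sum of the stationary covariances of the blocks that use $\theta^b$.

We use the zeroth-order estimator of [13], as in [1], [3]. At each iteration, draw independent matrices $U^b_l$, $l\le L$, uniformly from the spheres $\|U^b_l\|=r$. For each $l$, run the policy $\boldsymbol\theta+U_l$ for $T$ steps from a fresh initial state, and record the average cost $\hat J_l$. The plain algorithm uses the direction

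$$\hat g^b=\frac{d_b}{Lr^2}\sum_{l=1}^L\hat J_lU^b_l$$

in (9). The natural algorithm uses $\hat g^b(\hat\Sigma^b)^{-1}$, where $\hat\Sigma^b$ estimates $\Sigma^b$ by the empirical second moments of the same trajectories.

**Theorem 2** (cf. [1, Theorem 3]). Let the blocks satisfy the hypotheses of Corollary 1, and put $r=(L^{-1}+T^{-2})^{1/4}$. There are $c,C>0$ such that, for all sufficiently small $\eta$ and $r$ and every $k$, either algorithm satisfies

$$0\le J(\boldsymbol\theta_{k+1})-J(\boldsymbol\theta^*)\le C(1-c\eta)^k+Cr$$

with probability at least $1-Ckr$. In particular, for fixed $\eta$, the error is $O(r)$ after $O(\log(1/r))$ iterations, with probability tending to one as $L,T\to\infty$.

*Proof.* The set $\Omega$ of stabilizing policies with $J\le J(\boldsymbol\theta_1)+1$ is now itself compact. Indeed, $\operatorname{tr}(WP)$ bounds $P$ and $K$ in each block. If a limiting solution had an eigenvector $Fv=zv$ with $|z|=1$, then (3) would give $Qv=0$ and $Kv=0$, contradicting detectability. By Lemmas 1 and 2, the minimum over $\Omega$ is attained at $\boldsymbol\theta^*$. The proof of (13) also holds for $\lambda=0$, and gives

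$$\|\nabla J\|^2+\|G\|^2+J-J(\boldsymbol\theta^*)\le C\psi\quad\text{on }\Omega.$$

Near $\Omega$, the closed loops are uniformly exponentially stable. So, given $U_l$, the variable $\hat J_l$ has bounded second moment and mean

$$J(\boldsymbol\theta+U_l)+O(1/T)=J(\boldsymbol\theta)+\langle\nabla J,U_l\rangle+O(r^2).$$

The matrix $U^b_l$ has mean zero and covariance $(r^2/d_b)I$. Hence $\hat g^b$ has bias $O(r)$ and variance $O(1/(Lr^2))=O(r^2)$. Likewise, $\hat\Sigma^b$ has bias $O(r)$ and variance $O(1/L)$. By Markov's inequality, with conditional probability at least $1-Cr$, each $\hat\Sigma^b$ is invertible and the direction used is $G+e$ with $\|e\|^2\le Cr$.

On this event, the Taylor and Young inequalities give

$$J(\boldsymbol\theta-\eta(G+e))\le J(\boldsymbol\theta)-\tfrac\eta2\psi+C\eta r.$$

Thus $\Delta_k=J(\boldsymbol\theta_k)-J(\boldsymbol\theta^*)$ satisfies $\Delta_{k+1}\le(1-c\eta)\Delta_k+C\eta r$, which keeps the iterates in $\Omega$ when $r$ is small. Iterating and taking a union bound over the $k$ steps completes the proof. ∎

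## V. Example

The following example shows that the second term of (11) cannot simply be dropped, even for large populations.

**Example 1.** Fix $\lambda>0$. Take two uncoupled scalar sub-populations with one feature each, $A=0$, $B=Q=R=\Sigma_w=\mu=1$, $n(1)=m$ and $n(2)=m^3$. A diagonal deep gain splits the deep block into two scalar problems with $N=2\lambda/n(s)$. For a scalar gain $\kappa\in[0,1)$, the number $y=1-NP$ satisfies

$$y+\kappa^2/y=(1+\kappa^2)(1-N),\qquad F=-\kappa/y,\qquad J=-\tfrac1{2\lambda}\log y.$$

The gain is admissible exactly when $(1-\kappa)^2>N(1+\kappa^2)$. As $\kappa$ rises to the endpoint $\kappa_N=1-O(\sqrt N)$, we have $y\to\kappa_N$, so the limiting cost is $O(\sqrt N)$.

Start from $\bar{\boldsymbol\theta}_1=\operatorname{diag}(\frac12,0)$, for which the deep block costs $(\frac53+o(1))/m$. The gains $\operatorname{diag}(0,\kappa)$ approach the boundary of $\mathcal K$ with limiting cost $(1+o(1))/m$. Hence the initial sublevel set of $J$ fails to be compact for every large $m$.

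## VI. Conclusions

In this paper, we proved the global convergence of plain and natural policy gradient descent in linear quadratic deep structured teams with a single Lyapunov function. The identity (5) supplies the gradient, the lower bound on the Hessian, the uniqueness of the stationary point and the blow-up of the gradient at the boundary. The proof applies to every risk factor and population size for which the Riccati gain and the initial gain are admissible.
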